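# Restricted Isometries from Rank-One Measurements of Sparse Hessians: Bounded Directions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyagi, Kyrillidis, Gärtner and Krause find the interactions of a sparse additive model by measuring its sparse Hessian $H$ through the numbers $\mathbf v^TH\mathbf v$, for random directions $\mathbf v\in\mathbb R^d$. The recovery theorem they use does not distinguish bounded directions from Gaussian ones. We ask whether the law of the directions matters, and show that it does. The debiased measurements satisfy the $\ell_2/\ell_2$ restricted isometry property on $K$-sparse symmetric matrices, with the optimal number $O(K\log(ed^2/K))$ of measurements, if and only if the entries of $\mathbf v$ are bounded. Gaussian directions need $\Theta(K\log^2(ed^2/K))$ measurements. For sparse polynomials of any fixed degree $r\ge2$, the corresponding numbers are $\Theta(K\log(ed^r/K))$ and $\Theta(K\log^r(ed^r/K))$. The first removes every superfluous logarithm from the bounds given by the theory of bounded orthonormal systems, and is smaller than any bound valid for all such systems. The main tool is a Chevet-type inequality for row products of random matrices, proved by backward induction.

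## 1 Introduction

A smooth function of many variables cannot be learned from few samples unless it has additional structure. One such structure is the sparse additive model with pairwise interactions,
$$f(\mathbf x)=\sum_{i\in\mathcal S_1}\phi_i(x_i)+\sum_{(i,j)\in\mathcal S_2}\phi_{(i,j)}(x_i,x_j),\qquad \mathbf x\in[-1,1]^d. \tag{1.1}$$
Here $k\ll d$ variables are active, and each occurs in at most $\rho_m$ pairs. Tyagi, Kyrillidis, Gärtner and Krause [20] recover $\mathcal S_2$ from the Hessian $H=\nabla^2f(\mathbf x)$, which has $O(k\rho_m)$ nonzero entries. In their Algorithm 4, a second difference of $f$ along a random direction $\mathbf v$ approximates $\langle\mathbf v\mathbf v^T,H\rangle$. The analysis passes through the debiased operator
$$\mathcal B(H)_t=\tfrac12\big\langle \mathbf v_t\mathbf v_t^T-\mathbf v_t'\mathbf v_t'^T,\,H\big\rangle,\qquad t=1,\dots,m. \tag{1.2}$$

Chen, Chi and Goldsmith [9] proved an $\ell_2/\ell_1$ restricted isometry property (RIP) for $\mathcal B$. It holds for every standardized sub-Gaussian law of the entries whose fourth moment exceeds one. A three-point law is chosen in [20] as a convenient example. Remark 12 of [20] leaves open whether $\mathcal B$ also has the usual $\ell_2/\ell_2$ RIP. For lack of this property, Algorithm 4 is omitted from the experiments there.

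We ask a question that neither paper raises: *which laws of the directions make rank-one measurements as good an isometry as unstructured Gaussian measurements?* The answer is the bounded laws, and no others. At the number of measurements used in [20], the property in Remark 12 therefore holds for the three-point law and fails for the Gaussian law.

### 1.1 Our contributions

Write $\ell=\log(ed^r/K)$, where $r=2$ for Hessians.

1. For bounded directions, $m=O(\delta^{-2}K\ell)$ measurements give RIP constant $\delta$ (Theorem 1). For fixed small $\delta$, no linear map does better. As a consequence, plain iterative hard thresholding (IHT) can replace the linear program in Algorithm 4 of [20].
2. Every unbounded law fails at this rate. For sub-Gaussian laws $O(K\ell^2)$ measurements suffice, and the Gaussian law needs that many (Theorem 2).
3. Both results extend to sparse expansions of any fixed order $r$, including multilinear, Legendre and Hermite polynomials (Theorems 3 and 4).
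4. We prove a bilinear inequality for row products of random matrices (Theorem 5), from which the upper bounds follow.

### 1.2 Related work

**Rank-one measurements.** The $\ell_2/\ell_1$ theory of [8, 9] was developed because the $\ell_2/\ell_2$ RIP fails at the optimal rate on low-rank matrices. Modified thresholding algorithms can work under the $\ell_2/\ell_1$ property [11]. Small-ball methods give lower isometry bounds under weak moment assumptions [14]. The difficulty addressed here is the upper isometry bound.

**Bounded orthonormal systems.** For bounded directions, (1.2) samples a bounded orthonormal system of size $N\asymp d^2$. General theory [7, 12, 19] then gives the RIP with $O(K\log^2K\log N)$ measurements, the best previous bound we know for this operator. That route cannot reach $K\log(N/K)$. Indeed, the Walsh system needs $\Omega(K\log K\log(N/K))$ random samples when $\min(K,N/K)\ge\log^CN$ [3].

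**Sparse polynomials.** Nazer and Nowak [16] proved RIP bounds for multilinear polynomials that are quadratic in $K$ in general. Kekatos and Giannakis [13] obtained $O(K\log^4d)$ for sparse polynomial regression.

### 1.3 Overview of methods used

A truncation argument going back to Bourgain [5] and Adamczak et al. [2] reduces the RIP to a bound on the norms of submatrices. We must therefore bound $\langle\mathbf a,W\mathbf h\rangle$ for sparse $\mathbf a$ and $\mathbf h$, where the rows of $W$ are tensor products.

It is natural to cut $\mathbf a$ into dyadic blocks of comparable entries. However, a single block can already contribute $\sqrt{K\ell}$ times its norm, so adding the contributions loses a logarithm. Two observations avoid this loss.

- We add one tensor factor at a time. Every vector produced by the previous factors splits into a peaky part and a spread part. If the new factor is bounded, Hölder's inequality controls the peaky parts with no loss.
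- For the spread parts, imagine that each block of $\mathbf a$ must be chosen before its rows are seen. The blocks then add in squares, as martingale increments do. The advantage of seeing the rows first is a sum of concentration errors, and this sum is geometric.

**Outline of the paper.** Section 2 fixes the setting. Section 3 treats Hessians, and Section 4 treats general order. Section 5 states the bilinear inequality. Sections 6 and 7 contain a discussion and open questions. The proofs are in the appendix.

## 2 Notation and problem setup

**Notation.** We write $\|\cdot\|_p$ for the $\ell_p$ norm, $p'$ for the conjugate exponent, and $\|\cdot\|_{L_p}$ for moments of random variables. Constants $c,C>0$ may change from line to line. For a matrix $X$ with $m$ rows, put
$$\delta_K(X)=\sup\Big\{\big|\tfrac1m\|X\mathbf h\|_2^2-1\big|:\ \|\mathbf h\|_2=1,\ |\mathrm{supp}\,\mathbf h|\le K\Big\}.$$
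Let $\|X\|_{L,K}$ be the largest operator norm of a submatrix with at most $L$ rows and at most $K$ columns. Throughout, $d\ge r$, $1\le K\le d^r$ and $\ell=\log(ed^r/K)$.

Let $v$ be a random variable with mean zero and variance one. The vectors $\mathbf v_t,\mathbf v_t'\in\mathbb R^d$, $t\in[m]$, consist of independent copies of $v$. Fix functions $\psi_0\equiv1,\psi_1,\dots,\psi_r$ and a set $\mathcal D\subset\{\mathbf n\in\mathbb N_0^d:\sum_in_i\le r\}$. Define
$$\Psi_{\mathbf n}(\mathbf v)=\prod_{i=1}^d\psi_{n_i}(v_i),\qquad\mathbf n\in\mathcal D.$$

**Assumption 1.** We have $\mathbb E\psi_n(v)=0$ for $n\ge1$, and the functions $\Psi_{\mathbf n}$, $\mathbf n\in\mathcal D$, are orthonormal.

**Assumption 2.** There are $C_0\ge1$ and $\Lambda\in[1,\infty]$ such that, for $1\le n\le r$ and $u>0$,
$$|\psi_n(v)|\le C_0\Lambda^n,\qquad \mathbb P(|\psi_n(v)|>u)\le2\exp\big(-(u/C_0)^{2/n}\big).$$

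Bounded functions satisfy Assumption 2 with $\Lambda=1$. If $v$ is sub-Gaussian and $\psi_n$ is a polynomial of degree $n$, it holds with $\Lambda=\infty$.

Let $A$ have entries $\Psi_{\mathbf n}(\mathbf v_t)$, let $A'$ have entries $\Psi_{\mathbf n}(\mathbf v_t')$, and put $\widetilde A=(A-A')/\sqrt2$.

**The Hessian case.** Suppose $1<\mathbb Ev^4<\infty$. Take $r=2$, $\mathcal D=\{\mathbf n:\sum_i n_i=2\}$, and
$$\psi_1(v)=v,\qquad \psi_2(v)=\frac{v^2-1}{\sqrt{\mathbb Ev^4-1}}.$$
Assumption 1 holds. Identify a symmetric matrix $H$ with the vector $\mathbf h$ given by
$$h_{ij}=\sqrt2\,H_{ij}\quad(i<j),\qquad h_{ii}=\sqrt{(\mathbb Ev^4-1)/2}\;H_{ii}.$$
Then $\mathbf v^TH\mathbf v-\operatorname{tr}H=\sqrt2\langle\Psi(\mathbf v),\mathbf h\rangle$, so $\mathcal B(H)=\widetilde A\mathbf h$. We write $\delta_K(\mathcal B)=\delta_K(\widetilde A)$.

The law in [20] takes the values $\pm\sqrt3$ with probability $1/6$ each, and $0$ otherwise. For this law and for the Gaussian law, $\mathbb Ev^4=3$, so $\|\mathbf h\|_2=\|H\|_F$.

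**Goal.** Any matrix with $N$ columns and $\delta_K\le1/3$, where $2\le K\le N$, has $\Omega(K\log(eN/K))$ rows [10, Chapter 10]. We want to know when $A$ and $\widetilde A$ attain this bound.

## 3 Restricted isometry for the Hessian case

In this section $r=2$ and $1<\mathbb Ev^4<\infty$. Constants depend only on the law of $v$.

### 3.1 Analysis for bounded directions

**Theorem 1.** *Let $v$ be bounded. If $m\ge K\ell$, then*
$$\mathbb E\,\delta_K(\mathcal B)\le C\sqrt{K\ell/m}.$$
*Moreover, let $\delta\in(0,1)$ and $s>0$. If $m\ge C\delta^{-2}K(\ell+s)$, then $\delta_K(\mathcal B)\le\delta$ with probability at least $1-e^{-s}$.*

We apply this to (1.1), with the three-point law and the assumptions of [20]. The second and third partial derivatives of the components are bounded by $B_2$ and $B_3$ on a neighbourhood of the cube, in which all queries are made. The set $\chi$ constructed in [20] has $O(\lambda_2^{-2}\log d)$ points, where $\lambda_2$ is the side of a box on which an interaction is visible. For each $(i,j)\in\mathcal S_2$, it contains a point at which $|\partial_i\partial_jf|>D_2$.

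Each query may have an error of size at most $\varepsilon$. For a step size $\mu>0$, put
$$K=k(\rho_m+1),\qquad \eta=\sqrt3\,\mu B_3(4\rho_m+1)k+4\varepsilon/\mu^2.$$

**Algorithm 1 (estimation of $\mathcal S_2$).** For each $\mathbf x\in\chi$:

1. Compute $y_t=\mu^{-2}\big(f(\mathbf x+\mu\mathbf v_t)+f(\mathbf x-\mu\mathbf v_t)-2f(\mathbf x)\big)$, and likewise $y_t'$. Set $z_t=(y_t-y_t')/2$.
2. Starting from $\mathbf h=0$, repeat
$$\mathbf h\leftarrow T_K\big(\mathbf h+\tfrac1m\widetilde A^T(\mathbf z-\widetilde A\mathbf h)\big)$$
at least $\log_2(3k\rho_mB_2/\eta)$ times. Here $T_K$ keeps the $K$ entries of largest modulus.
3. Report the off-diagonal entries of the resulting matrix whose modulus exceeds $D_2/2$.

**Corollary 1.** *Suppose $3K\le d^2$, $m\ge CK\log d$ and $\eta\le D_2/12$. With probability at least $1-1/d$, Algorithm 1 reports exactly $\mathcal S_2$, simultaneously for all such $f$ and all admissible errors.*

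**Query complexity.** The algorithm makes $(4m+1)|\chi|=O(\lambda_2^{-2}k\rho_m\log^2d)$ queries, as does Algorithm 4 of [20]. The set $\mathcal S_1$ can then be found as in that paper.

**Computational complexity.** Each iteration costs $O(md^2)$ operations. Logarithmically many iterations replace a linear program in $O(d^2)$ variables.

### 3.2 Analysis for unbounded directions

**Theorem 2.**

1. *Let $v$ be unbounded, and fix any $C_1\ge1$. For $K=\lfloor\sqrt d\rfloor$ and $m=\lceil C_1K\ell\rceil$, we have $\delta_K(\mathcal B)\to\infty$ in probability as $d\to\infty$.*
2. *If $v$ is sub-Gaussian and $m\ge K\ell$, then $\mathbb E\delta_K(\mathcal B)\le C\big(\sqrt{K\ell/m}+K\ell^2/m\big)$.*
3. *If $v$ is Gaussian and $m\le cK\ell^2$, then $\delta_K(\mathcal B)\ge1$ with probability at least $3/4$.*

**Remark 1.** Part 1 holds however fast the tails of $v$ decay. The obstruction is a Hessian whose interaction graph is a star. Its centre is large in a few measurements, and its leaves have aligned signs in those measurements.

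## 4 Restricted isometry for the general order case

In this section $X$ denotes either $A$ or $\widetilde A$.

**Theorem 3.** *Under Assumptions 1 and 2 there is $C=C(r,C_0)$ such that, for all $m\ge K\ell$,*
$$\mathbb E\,\delta_K(X)\le C\left(\sqrt{\frac{K\ell}{m}}+\frac{K\ell\,\min(\Lambda^2,\ell)^{r-1}}{m}\right).$$

For example, the Walsh functions of degree at most $r$, sampled at uniform points of $\{\pm1\}^d$, have the RIP with $O_r(K\ell)$ samples. So do the Legendre polynomials of total degree at most $r$, sampled uniformly on a cube. Hermite polynomials at Gaussian points need at most $O_r(K\ell^r)$ samples.

The second term in Theorem 3 cannot be removed.

**Theorem 4.** *Let $r\ge2$ and $\psi_1(v)=v$. Suppose that $\mathcal D$ contains every $0/1$ vector with $r$ ones.*

1. *Suppose that $\mathbb P(v\ge c_0)$ and $\mathbb P(v\le-c_0)$ are at least $c_0>0$, and that $\mathbb P(|v|\ge u)\ge d^{-1/(4r)}$ for some $u>0$. Let $m\ge K=\lfloor\sqrt d\rfloor$. With probability $1-o(1)$ as $d\to\infty$,*
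$$1+\delta_K(X)\ge c\,u^{2(r-1)}\,\frac{K\log d}{m}.$$
*The constant $c$ and the $o(1)$ term depend only on $c_0$ and $r$.*
2. *If $v$ is Gaussian and $m\le c_rK\ell^r$, then $\delta_K(X)\ge1$ with probability at least $3/4$.*

**Remark 2.** Let $v$ be a Gaussian clipped at a level $1\le\Lambda\le c_r\sqrt{\log d}$ and then normalized. For multilinear polynomials with $K=\lfloor\sqrt d\rfloor$, the two theorems give the sharp order $\Lambda^{2(r-1)}K\log d$.

## 5 A bilinear inequality for row products

Fix $p\ge2$ and $\Lambda\in[1,\infty]$. Let $\xi=\operatorname{sign}(g)\min(|g|,\Lambda)$, where $g$ is a standard Gaussian. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m\in\mathbb R^d$ consist of independent copies of $\xi$, and put
$$M=\max_t\|\boldsymbol\xi_t\|_p,\qquad \bar M=\max(1,\|M\|_{L_4}).$$
For $\mathbf a\in\mathbb R^m$ and $q\ge2$, write $|\mathbf a|_q=m^{1/q}\|\mathbf a\|_{q'}$. By Hölder's inequality, $\|\mathbf a\|_1\le|\mathbf a|_q\le\sqrt m\|\mathbf a\|_2$.

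**Definition 1.** A matrix $V$ with $m$ rows is *$(\alpha,\beta,q)$-bounded* if, for all $\mathbf a$ and $\mathbf h$,
$$\langle\mathbf a,V\mathbf h\rangle\le\alpha\|\mathbf a\|_2\|\mathbf h\|_{p'}+\beta\,|\mathbf a|_q\|\mathbf h\|_2.$$

This property survives the addition of a random tensor factor.

**Proposition 1.** *Let $V$ be a deterministic $(\alpha,\beta,2q)$-bounded matrix whose rows satisfy $\|V_t\|_p\le\nu$. Then the matrix $W$ with rows $\boldsymbol\xi_t\otimes V_t$ is $(\alpha',\beta',q)$-bounded, where*
$$\alpha'=\alpha M+C_q\big(\alpha\bar M+\sqrt p\,d^{1/p}\nu+\beta\big),\qquad\beta'=C_q\beta(1+\Gamma).$$
*Here $\Gamma\ge0$ is a random variable with $\|\Gamma\|_{L_4}\le C$.*

Let $W_j$ have rows $\boldsymbol\xi_t^{(j)}\otimes\dots\otimes\boldsymbol\xi_t^{(1)}$, with independent factors. In particular, $W_0$ is a column of ones.

**Theorem 5.** *For $j\ge0$ and $q\ge2$, the matrix $W_j$ is $(\alpha,\beta,q)$-bounded for random variables $\alpha,\beta\ge0$ with*
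$$\|\alpha\|_{L_4}\le C\sqrt p\,d^{1/p}\bar M^{\,j-1},\qquad\|\beta\|_{L_4}\le C.$$
*The constant $C$ depends only on $j$ and $q$.*

For $\Lambda=1$ the first bound is $C\sqrt p\,(d^j)^{1/p}$. This is the order that Chevet's inequality gives for an $m\times d^j$ matrix with independent Gaussian entries.

## 6 Discussion

**Row products and submatrices.** Rudelson [18] showed that a row product of bounded random matrices has operator norm $O(d^{j/2}+\sqrt m)$. This corresponds to $p=q=2$ in Theorem 5. For the RIP we need $p\asymp\ell$, with the exact growth $\sqrt p$, together with $q>2$. Adamczak et al. [1] also bound submatrices through a Chevet-type inequality. Their matrices are unconditional and log-concave, which row products are not.

**The induction.** Splitting a vector into peaky and spread parts is a standard device, as is the use of $\|\cdot\|_p^2$ as a martingale potential. Value functions defined by alternating maxima and expectations are familiar from sequential complexity [17]. To our knowledge, the new step is to apply concentration to that value function at each dyadic scale, after the peaky parts have been removed.

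**Higher-order additive models.** Tyagi and Vybíral [21] reduce the search for interactions of order $r$ to recovering a sparse multilinear polynomial from Rademacher samples. Their bounds for $r\ge3$ are quadratic in the sparsity. Theorem 3 supplies the RIP for this step with $O_r(K\ell)$ samples.

## 7 Concluding remarks

Rank-one measurements of sparse Hessians are optimal restricted isometries exactly when the directions are bounded, and the same dichotomy holds at every fixed order $r\ge2$.

Our constants grow quickly with $r$. Some growth is necessary by [3], since Walsh functions of unrestricted degree need an extra logarithm. It would be interesting to locate the degree at which that logarithm appears. We also keep the number of basis functions per coordinate fixed. Letting it grow would give a nonparametric version of Theorem 3.

## References

1. R. Adamczak, R. Latała, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Chevet type inequality and norms of submatrices. *Studia Math.* 210, 2012.
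2. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23, 2010.
3. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.
4. T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.
5. J. Bourgain. Random points in isotropic convex sets. In *Convex Geometric Analysis*, MSRI Publ. 34, 1999.
6. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.
7. S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53, 2021.
8. T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.* 43, 2015.
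9. Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inform. Theory* 61, 2015.
10. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
11. S. Foucart, S. Subramanian. Iterative hard thresholding for low-rank recovery from rank-one projections. *Linear Algebra Appl.* 572, 2019.
12. I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
13. V. Kekatos, G. Giannakis. Sparse Volterra and polynomial regression models: recoverability and estimation. *IEEE Trans. Signal Process.* 59, 2011.
14. G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19, 2017.
15. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
16. B. Nazer, R. Nowak. Sparse interactions: identifying high-dimensional multilinear systems via compressed sensing. *Allerton*, 2010.
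17. A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161, 2015.
18. M. Rudelson. Row products of random matrices. *Adv. Math.* 231, 2012.
19. M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
20. H. Tyagi, A. Kyrillidis, B. Gärtner, A. Krause. Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609.
21. H. Tyagi, J. Vybíral. Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499.

## A Proofs for Section 3

This appendix uses Theorems 3 and 4. Appendix B uses Theorem 5, which is proved independently in Appendix C.

### A.1 Proof of Theorem 1

The bound in expectation is Theorem 3 with $\Lambda=1$.

For the tail we use Talagrand's inequality [6]. Let $Z=\sup_F|\sum_{t\le m}F(X_t)|$, where the $X_t$ are i.i.d. and $F$ ranges over a separable class of centred functions with $|F|\le U$ and variance at most $\sigma^2$. Then, with probability at least $1-e^{-s}$,
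$$Z\le2\mathbb EZ+C(\sigma\sqrt{ms}+Us).$$

Let $X_t$ be the rows of $\widetilde A$, and take $F=\langle\cdot,\mathbf h\rangle^2-1$ for $K$-sparse unit vectors $\mathbf h$. The entries are bounded, so $U\le CK$. Lemma 1 below gives $\sigma\le C$. Hence, with the same probability,
$$\delta_K(\mathcal B)\le C\Big(\sqrt{K\ell/m}+\sqrt{s/m}+Ks/m\Big).$$
This is at most $\delta$ for the stated $m$. ∎

### A.2 Proof of Corollary 1

By Theorem 1, $\delta_{3K}(\mathcal B)\le1/6$ with probability at least $1-1/d$. We work on this event.

Fix $\mathbf x\in\chi$ and let $H=\nabla^2f(\mathbf x)$. Its vector $\mathbf h^*$ is $K$-sparse, and $\|\mathbf h^*\|_2=\|H\|_F\le3k\rho_mB_2$.

There are at most $k$ univariate and $k\rho_m/2$ bivariate components, and $\|\mathbf v_t\|_\infty\le\sqrt3$. The third derivative of $f$ along $\mathbf v_t$ is therefore at most $3\sqrt3B_3(4\rho_m+1)k$ in modulus. Taylor's theorem gives $|y_t-\mathbf v_t^TH\mathbf v_t|\le\eta$, and likewise for $y_t'$. Thus $m^{-1/2}\|\mathbf z-\widetilde A\mathbf h^*\|_2\le\eta$.

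When $\delta_{3K}<1/\sqrt{32}$, the $n$th IHT iterate satisfies [4]
$$\|\mathbf h-\mathbf h^*\|_2\le2^{-n}\|\mathbf h^*\|_2+5m^{-1/2}\|\mathbf z-\widetilde A\mathbf h^*\|_2.$$
Every entry of $H$ is therefore estimated within $6\eta\le D_2/2$. No pair outside $\mathcal S_2$ is reported, and each pair in $\mathcal S_2$ is reported at some point of $\chi$. ∎

### A.3 Proof of Theorem 2

Since $v$ has mean zero and variance one, some $c_0>0$ satisfies the hypothesis of Theorem 4(1). If $v$ is unbounded, every fixed $u$ is admissible for large $d$. We obtain $1+\delta_K(\mathcal B)\ge cu^2/C_1$ with probability $1-o(1)$. Since $u$ is arbitrary, part 1 follows.

Part 2 is Theorem 3 with $\Lambda=\infty$. Part 3 is Theorem 4(2). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Constants depend only on $r$ and $C_0$. Put $L=\lceil K\ell\rceil$, so that $L\le\min(m,d^r)$. We first compare $X$ with the row products of Section 5.

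**Lemma 1.** *The rows of $X$ satisfy $\|\langle X_t,\mathbf h\rangle\|_{L_4}\le C\|\mathbf h\|_2$. Moreover,*
$$\big\|\,\|X\|_{L,K}\big\|_{L_4}\le C\max_{0\le j\le r}\big\|\,\|W_j\|_{L,K}\big\|_{L_4}.$$

*Proof.* By the triangle inequality it suffices to treat $X=A$.

Let $\mathbf n\in\mathcal D$ have support $i_1<\dots<i_s$. Call $(n_{i_1},\dots,n_{i_s})$ its *type*. There are at most $2^r$ types, so we may assume that all columns have the same type $(e_1,\dots,e_s)$. The empty type gives $W_0$.

Colour the coordinates independently and uniformly by $c:[d]\to[r]$. Obtain $A^c$ from $A$ by keeping the columns with $c(i_w)=w$ for all $w\le s$, and setting the others to zero. Then $A=r^s\mathbb E_cA^c$, so it suffices to treat $A^c$ for a fixed $c$. This matrix is linear in each of the $s$ arrays
$$\big(\psi_{e_w}(v_{ti})\big)_{t\in[m],\ c(i)=w},\qquad w=1,\dots,s.$$
All entries of these arrays are independent and centred.

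We use symmetrization and the contraction principle [15, Lemmas 6.3 and 4.6] in the following form. Let $\zeta_i$ be independent and centred, and let $\zeta_i'$ be independent and symmetric. Suppose $\mathbb P(|\zeta_i|>u)\le C\,\mathbb P(C|\zeta_i'|>u)$ for all $u>0$. Then, for every seminorm and all vectors $z_i$,
$$\mathbb E\Big\|\sum_i\zeta_iz_i\Big\|^4\le C'\,\mathbb E\Big\|\sum_i\zeta_i'z_i\Big\|^4.$$

The hypothesis holds for $\zeta=\psi_e(v)$ and $\zeta'=\xi^{(1)}\cdots\xi^{(e)}$, when $C$ is large. For $u\ge C_0\Lambda^e$ its left side vanishes. For smaller $u$, and $C\ge e^{e/2}C_0$ (here $e$ is the degree),
$$\mathbb P(C|\zeta'|>u)\ge\mathbb P\big(|g|>(u/C)^{1/e}\big)^e\ge c\exp\big(-(u/C_0)^{2/e}\big).$$
The last step uses $\mathbb P(|g|>y)\ge c\exp(-y^2)$.

Replace the arrays one at a time in this way. The nonzero columns of the resulting matrix are distinct columns of $W_j$, where $j=e_1+\dots+e_s$. Taking the seminorm $\|\cdot\|_{L,K}$ proves the second claim.

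Taking instead the seminorm $X\mapsto|\langle X_t,\mathbf h\rangle|$ reduces the first claim to the rows of $W_j$. There it follows by induction on $j$. Indeed, for $V_t$ independent of $\boldsymbol\xi_t$ and $\mathbf h=(\mathbf h_1,\dots,\mathbf h_d)$, the Khintchine and Minkowski inequalities give
$$\|\langle\boldsymbol\xi_t\otimes V_t,\mathbf h\rangle\|_{L_4}^2\le C\sum_i\|\langle V_t,\mathbf h_i\rangle\|_{L_4}^2.\qquad∎$$

**Bounding the submatrices.** Apply Theorem 5 with $p=\ell+1$ and $q=4$. If $\mathbf a$ is an $L$-sparse unit vector and $\mathbf h$ is a $K$-sparse unit vector, then
$$|\mathbf a|_4\le(mL)^{1/4},\qquad\|\mathbf h\|_{p'}\le K^{1/2-1/p}.$$

The $\ell_p$ norm of a standard Gaussian vector in $\mathbb R^d$ is 1-Lipschitz and has mean at most $\sqrt p\,d^{1/p}$. Gaussian concentration and a union bound give
$$\bar M\le Cd^{1/p}\Lambda_*,\qquad \Lambda_*=\min\Big(\Lambda,\ \sqrt p+d^{-1/p}\sqrt{\log(em)}\Big).$$
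Since $(d^r/K)^{1/p}\le e$, Lemma 1 yields
$$\big\|\,\|X\|_{L,K}\big\|_{L_4}^2\le C\big(L\Lambda_*^{2(r-1)}+\sqrt{mL}\big).$$

If $m\le L^2$, then $\log(em)\le1+2r\log d\le Cp\,d^{2/p}$, so $\Lambda_*^2\le C\min(\Lambda^2,\ell)$. If $m>L^2$, we use $\Lambda_*\le\min(\Lambda,\sqrt p)+\sqrt{\log(em)}$ and $L\log^{r-1}(em)\le C\sqrt{mL}$. In both cases,
$$\big\|\,\|X\|_{L,K}\big\|_{L_4}^2\le C\big(L\min(\Lambda^2,\ell)^{r-1}+\sqrt{mL}\big). \tag{B.1}$$

**Bounding the isometry constant.** On each support of size $\min(K,|\mathcal D|)$, take a $1/4$-net of the unit sphere with at most $9^K$ points. Let $\mathcal P$ be the union of these nets. Since $|\mathcal D|\le(2d)^r$, we have $|\mathcal P|\le e^{CL}$.

Write $Y_t=\langle X_t,\mathbf h\rangle^2$. For unit $\mathbf h$, Assumption 1 and Lemma 1 give $\mathbb EY_t=1$ and $\mathbb EY_t^2\le C$. The usual net bound for quadratic forms gives
$$\delta_K(X)\le2\max_{\mathbf h\in\mathcal P}\Big|\frac1m\sum_tY_t-1\Big|.$$
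With $\Theta=\sqrt{m/L}$, the expression inside the maximum is at most
$$\Big|\frac1m\sum_t\min(Y_t,\Theta)-\mathbb E\min(Y_1,\Theta)\Big|+\frac{\mathbb EY_1^2}{\Theta}+\frac1m\sum_tY_t\mathbf 1_{\{Y_t>\Theta\}}. \tag{B.2}$$

By Bernstein's inequality and a union bound, the expected maximum of the first term is at most $C(\sqrt{L/m}+\Theta L/m)\le C\sqrt{L/m}$. The second term is also at most $C\sqrt{L/m}$.

For the third term, let $n_{\mathbf h}=\#\{t:Y_t>\Theta\}$. This variable is binomial with mean at most $Cm/\Theta^2=CL$, so $\mathbb Ee^{n_{\mathbf h}}\le e^{CL}$. Hence $n_*=\max_{\mathcal P}n_{\mathbf h}$ satisfies $\mathbb P(n_*>u)\le e^{CL-u}$, and $\|n_*\|_{L_2}\le CL$.

Split the rows with $Y_t>\Theta$ into groups of at most $L$. This bounds the third term of (B.2) by
$$\frac1m\Big(1+\frac{n_*}L\Big)\|X\|_{L,K}^2.$$
The Cauchy–Schwarz inequality and (B.1) complete the proof. ∎

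### B.2 Proof of Theorem 4

**Part 1.** Put $P_t=v_{t1}\cdots v_{t,r-1}$, and define $P_t'$ likewise. Each row has $|P_t|\ge u^{r-1}$ with probability at least $d^{-1/4}$. Since $m\ge\lfloor\sqrt d\rfloor$, with probability $1-o(1)$ we can choose a set $T$ of such rows with
$$|T|=\Big\lfloor\frac{\log d}{8\log(1/c_0)}\Big\rfloor.$$

Condition on the first $r-1$ coordinates of all the vectors, which determine $T$. Call $i\ge r$ *aligned* if
$$P_tv_{ti}\ge c_0u^{r-1}\quad\text{and}\quad P_t'v_{ti}'\le0\qquad\text{for all }t\in T.$$
These events are independent, and each has probability at least $c_0^{2|T|}\ge d^{-1/4}$. With probability $1-o(1)$ there are at least $K$ aligned indices.

Let $\mathbf h$ equal $K^{-1/2}$ on the monomials $v_1\cdots v_{r-1}v_i$ for $K$ aligned indices $i$, and zero elsewhere. Then $(X\mathbf h)_t\ge c_0u^{r-1}\sqrt{K/2}$ for $t\in T$. Summing the squares over $T$ proves the claim.

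**Part 2.** Let $\ell_0=\ell_0(r)$ be a large constant. Suppose first that $\ell\le\ell_0$. The inequality $\delta_K(X)<1$ forces $m\ge\min(K,\binom dr)\ge r^{-r}K$, by rank. The claim follows for small $c_r$.

Now let $\ell>\ell_0$. Put $n=\lfloor K^{1/r}\rfloor$ and $u=\sqrt{\ell/(2r)}$. Call $i$ *large* if $|v_{1i}|\ge u$ and $|v_{1i}'|\le1$. This has probability at least $ce^{-\ell/(2r)}$.

Take $r$ disjoint groups of $\lfloor d/r\rfloor$ coordinates. Since $d\ge ne^{\ell/r-1}$, each group contains at least $c'_rne^{\ell/(2r)}$ large indices in expectation. For $\ell_0$ large, Chebyshev's inequality shows that all groups contain at least $n$ of them with probability at least $3/4$.

On that event, the first row of $X$ has $n^r$ entries of modulus at least $(u^r-1)/\sqrt2$, and $2^{-r}K\le n^r\le K$. Choosing $\mathbf h$ proportional to these entries gives $m(1+\delta_K(X))\ge c''_rK\ell^r$. The claim follows for $c_r\le c''_r/2$. ∎

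## C Proofs for Section 5

### C.1 Proof of Proposition 1

Let $\mathbf g_t$ be the Gaussian vector from which $\boldsymbol\xi_t$ is obtained by clipping. Write $\mathbf h=(\mathbf h_1,\dots,\mathbf h_d)$, so that
$$(W\mathbf h)_t=\sum_{i=1}^d\xi_{ti}(V\mathbf h_i)_t.$$

**Step 1: removing the peaky parts.** For fixed $\mathbf h_i$, the right side in Definition 1 is the support function of the sum of an $\ell_2$ ball and an $\ell_{2q}$ ball. We can therefore write $V\mathbf h_i=\mathbf z_i+\mathbf y_i$ with
$$\|\mathbf z_i\|_2\le\alpha\|\mathbf h_i\|_{p'},\qquad\|\mathbf y_i\|_{2q}\le\beta m^{1/(2q)}\|\mathbf h_i\|_2.$$
Fix such a decomposition for every $\mathbf h$. It is deterministic.

The Cauchy–Schwarz inequality in $t$, Hölder's inequality in $i$, and Minkowski's inequality in $\ell_{p/2}$ give
$$\Big|\sum_{t,i}a_t\xi_{ti}z_{it}\Big|\le\alpha\sum_i\|\mathbf h_i\|_{p'}\Big(\sum_ta_t^2\xi_{ti}^2\Big)^{1/2}\le\alpha\|\mathbf h\|_{p'}\Big(\sum_ta_t^2\|\boldsymbol\xi_t\|_p^2\Big)^{1/2}. \tag{C.1}$$

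For the spread parts and integers $n\ge0$, define
$$F_n(\mathbf a)=\sup\Big\{\sum_{t,i}a_t\xi_{ti}y_{it}:\ \|\mathbf h\|_2\le1,\ \|\mathbf h\|_{p'}\le2^n\Big\}.$$
This function is convex in $\mathbf a$, and depends only on the $\mathbf g_t$ with $a_t\ne0$. For nonempty $T\subset[m]$ and $\|\mathbf h\|_2\le1$, Hölder's inequality gives
$$\sum_i\sum_{t\in T}y_{it}^2\le\beta^2|T|(m/|T|)^{1/q}.$$
Clipping is 1-Lipschitz. As a function of $(\mathbf g_t)_{t\in T}$, the variable $F_n(\mathbf a)$ therefore has Lipschitz constant at most
$$\beta\,\max_{t\in T}|a_t|\;|T|^{1/2}(m/|T|)^{1/(2q)}. \tag{C.2}$$

**Step 2: a quadratic potential.** Put
$$Q(\mathbf a)=2\|W^T\mathbf a\|_p^2+2\alpha^2\sum_ta_t^2\|\boldsymbol\xi_t\|_p^2,\qquad \kappa^2=2p\,d^{2/p}\nu^2+2\alpha^2\bar M^2.$$
The spread contribution equals $\langle W^T\mathbf a,\mathbf h\rangle$ minus the peaky contribution. Hence (C.1) gives
$$F_n(\mathbf a)\le2^n\sqrt{Q(\mathbf a)}. \tag{C.3}$$

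Let $\mathbf a,\mathbf u$ be deterministic vectors with disjoint supports. Let $\mathbb E_{\mathbf u}$ integrate over the $\mathbf g_t$ with $t\in\mathrm{supp}\,\mathbf u$. We claim that
$$\mathbb E_{\mathbf u}Q(\mathbf a+\mathbf u)\le Q(\mathbf a)+\kappa^2\|\mathbf u\|_2^2. \tag{C.4}$$

For scalars $y,c_t$ and a fixed $i$,
$$\mathbb E\Big|y+\sum_tc_t\xi_{ti}\Big|^p\le\mathbb E\Big|y+\sum_tc_tg_{ti}\Big|^p\le\Big(y^2+p\sum_tc_t^2\Big)^{p/2}.$$
The first inequality holds because $\xi_{ti}$ and $g_{ti}$ share a uniform sign, $|\xi_{ti}|\le|g_{ti}|$, and $|y+s|^p+|y-s|^p$ increases with $|s|$. The second is Gaussian hypercontractivity for affine functions.

Apply this to each coordinate of $W^T(\mathbf a+\mathbf u)$. For each column index $w$ of $V$, put $\sigma_w^2=\sum_tu_t^2V_{tw}^2$. The inequalities of Jensen and Minkowski give
$$\mathbb E_{\mathbf u}\|W^T(\mathbf a+\mathbf u)\|_p^2\le\Big(\sum_{i,w}\big((W^T\mathbf a)_{iw}^2+p\sigma_w^2\big)^{p/2}\Big)^{2/p}\le\|W^T\mathbf a\|_p^2+p\,d^{2/p}\|\boldsymbol\sigma\|_p^2.$$
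By Minkowski's inequality again, $\|\boldsymbol\sigma\|_p^2\le\sum_tu_t^2\|V_t\|_p^2\le\nu^2\|\mathbf u\|_2^2$. Together with $\mathbb E\|\boldsymbol\xi_t\|_p^2\le\bar M^2$, this proves (C.4).

**Step 3: backward induction.** Put $J=\lfloor\log_2m\rfloor$. Let $m_j=2^j$ for $j<J$, and $m_J=m-2^J+1\le2^J$. A *leaf* is a sequence of vectors $(\mathbf u_0,\dots,\mathbf u_J)$ with the following properties.

- The supports $T_j$ partition $[m]$, and $|T_j|=m_j$.
- The entries of $\mathbf u_j$ on $T_j$ are $\pm\theta_j$, for some $\theta_j\in\{1/m,2/m,\dots,1\}$.
- The sum of the vectors has Euclidean norm at most $3$.

The initial segments of the leaves form a finite tree. Its root is the empty sequence. We use the same letter for a node and for the sum of its vectors. For a node $\mathbf b$ other than the root, let $\mathbb E^{\mathbf b}$ integrate over the rows in its last block. Define
$$\Phi_n(\mathbf b)=F_n(\mathbf b)\quad\text{at leaves},\qquad\Phi_n(\mathbf b)=\max_{\mathbf c\text{ child of }\mathbf b}\mathbb E^{\mathbf c}\Phi_n(\mathbf c)\quad\text{elsewhere}.$$
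The variable $\Phi_n(\mathbf b)$ depends only on the rows in $\mathrm{supp}\,\mathbf b$.

Induction from the leaves shows that
$$\Phi_n(\mathbf b)\le2^n\big(Q(\mathbf b)+\kappa^2(9-\|\mathbf b\|_2^2)\big)^{1/2}.$$
At a leaf this follows from (C.3). The inductive step follows from Jensen's inequality and (C.4), because the squared norms of disjointly supported blocks add. In particular, the value at the root is at most $3\kappa2^n$.

Put $\Delta_n(\mathbf c)=\Phi_n(\mathbf c)-\mathbb E^{\mathbf c}\Phi_n(\mathbf c)$. If $\mathbf c$ is a child of $\mathbf b$, then $\Phi_n(\mathbf c)-\Phi_n(\mathbf b)\le\Delta_n(\mathbf c)$. Summing along the path $\mathbf b^0,\dots,\mathbf b^J=\mathbf b$ to any leaf gives
$$F_n(\mathbf b)\le3\kappa2^n+\sum_{j=0}^J\Delta_n(\mathbf b^j). \tag{C.5}$$

**Step 4: concentration at each scale.** Let $\mathbf c=(\mathbf u_0,\dots,\mathbf u_j)$ be a node. All leaves below it have the same entries on $T_j$. Maxima, and expectations over other rows, preserve Lipschitz bounds. By (C.2), $\Phi_n(\mathbf c)$ is a Lipschitz function of $(\mathbf g_t)_{t\in T_j}$ with constant
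$$\lambda(\mathbf c)=\beta\,\theta_j\,2^{j/2}(m/2^j)^{1/(2q)}.$$
Gaussian concentration, applied conditionally on the other rows, gives
$$\mathbb P\big(\Delta_n(\mathbf c)>s\lambda(\mathbf c)\big)\le e^{-s^2/2},\qquad s>0.$$

Put $E_j=2^j\log(em/2^j)$, and note that $E_j\ge\max(2^j,\log m)$. The number of nodes with $j+1$ blocks is at most
$$\prod_{i\le j}m\,2^{m_i}\binom m{m_i}\le\exp\Big(3\sum_{i\le j}E_i\Big)\le e^{CE_j}.$$
Let $\Gamma\ge0$ be the least number such that, for all $n$, all $j$ and all such nodes,
$$\Delta_n(\mathbf c)\le\lambda(\mathbf c)\big(C_2\sqrt{E_j}+\sqrt{2n}+\Gamma\big). \tag{C.6}$$
For a large absolute constant $C_2$, a union bound gives
$$\mathbb P(\Gamma>s)\le\sum_{n\ge0}\sum_{j\le J}e^{-E_j-n-s^2/2}\le Ce^{-s^2/2}.$$
Thus $\|\Gamma\|_{L_4}\le C$.

**Step 5: passing to all vectors.** Let $\|\mathbf a\|_2=1$, and let $a_1^*\ge\dots\ge a_m^*$ be the moduli of its entries. Let $T_j$ consist of the positions with ranks $2^j,\dots,2^j+m_j-1$. Let $\theta_j$ be the least positive multiple of $1/m$ that is at least $a^*_{2^j}$.

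Then $\mathbf a$ lies in the convex hull of the vectors with entries $\pm\theta_j$ on $T_j$. These vectors are leaves, since
$$\sum_jm_j\theta_j^2\le2\sum_j2^j(a^*_{2^j})^2+\frac2m\le6.$$

We have $\|\mathbf a\|_{q'}\ge1$, so both $a^*_{2^j}$ and $1/m$ are at most $2^{-j/q'}\|\mathbf a\|_{q'}$. Hence $\theta_j\le2\cdot2^{-j}(2^j/m)^{1/q}|\mathbf a|_q$. Along the path to any of these leaves,
$$\lambda(\mathbf b^j)\le2\beta\,|\mathbf a|_q\,2^{-j/2}(2^j/m)^{1/(2q)}.$$
The two resulting sums satisfy
$$\sum_{j\le J}(2^j/m)^{1/(2q)}\sqrt{\log(em/2^j)}\le C_q,\qquad\sum_{j\le J}2^{-j/2}(2^j/m)^{1/(2q)}\le Cm^{-1/(2q)}.$$
Convexity of $F_n$, together with (C.5) and (C.6), now gives
$$F_n(\mathbf a)\le3\kappa2^n+C_q\beta\,|\mathbf a|_q\big(1+\Gamma+m^{-1/(2q)}\sqrt n\big).$$

If $2^n\le m$, then $m^{-1/(2q)}\sqrt n\le C_q$. If $2^n>m$, then $|\mathbf a|_q\sqrt n\le\sqrt{mn}\le2^n$. In either case,
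$$F_n(\mathbf a)\le(3\kappa+C_q\beta)2^n+C_q\beta(1+\Gamma)|\mathbf a|_q. \tag{C.7}$$

Given a unit vector $\mathbf h$, choose $n\ge0$ with $\|\mathbf h\|_{p'}\le2^n<2\|\mathbf h\|_{p'}$. Adding (C.1) and (C.7) yields
$$\langle\mathbf a,W\mathbf h\rangle\le(\alpha M+6\kappa+2C_q\beta)\|\mathbf h\|_{p'}+C_q\beta(1+\Gamma)|\mathbf a|_q.$$
The proposition follows by homogeneity and the definition of $\kappa$. ∎

### C.2 Proof of Theorem 5

Since $\|\mathbf a\|_1\le|\mathbf a|_{2^jq}$, the column $W_0$ is $(0,1,2^jq)$-bounded. Apply Proposition 1 a total of $j$ times, conditioning each time on the previous factors. At each application take the least $\Gamma$ for which the conclusion holds, which is a measurable choice.

Let $M_i$ be the copy of $M$ belonging to the $i$th factor. The rows of $W_i$ have $\ell_p$ norm at most $\nu_i=M_1\cdots M_i$, and $\|\nu_i\|_{L_4}\le\bar M^i$ by independence.

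We find that $W_i$ is $(\alpha_i,\beta_i,2^{j-i}q)$-bounded, with $\alpha_0=0$ and $\beta_0=1$. Since $M_i$ is independent of the earlier factors, and the bound on $\Gamma$ holds conditionally on them,
$$\|\beta_i\|_{L_4}\le C\|\beta_{i-1}\|_{L_4},$$
$$\|\alpha_i\|_{L_4}\le C\Big(\bar M\|\alpha_{i-1}\|_{L_4}+\sqrt p\,d^{1/p}\bar M^{\,i-1}+\|\beta_{i-1}\|_{L_4}\Big).$$
As $\bar M\ge1$, induction gives $\|\beta_j\|_{L_4}\le C$ and $\|\alpha_j\|_{L_4}\le C\sqrt p\,d^{1/p}\bar M^{\,j-1}$. ∎
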